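\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf The Strategic LQG System Without Rational Opponents: The Welfare Cost of Dominant Truth-Telling for Scalar Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the layered Vickrey-Clarke-Groves (VCG) mechanism of Ma and Kumar for Linear-Quadratic-Gaussian (LQG) agents, dominance of truth-telling rests on two assumptions: the system parameters are known, and all agents can be counted on to act rationally at later times. We show how to remove these assumptions, and we bound from both sides the welfare that this costs. We consider $N$ scalar agents over a fixed horizon, with sealed bids, public allocations, and payments settled at the end.

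For nondegenerate agents with known parameters and noise variances in a compact set, we construct a randomized mechanism in which one agent is a non-bidding slack. For every other agent, truth-telling uniquely maximizes expected net utility against \emph{arbitrary} adaptive behavior of the rest. Energy and budget balance on every sample path, and the \emph{total} loss of expected welfare is bounded independently of $N$. This order is optimal: for identical agents and a horizon of at least three, every dominant-strategy mechanism loses at least a positive constant, for every $N\ge2$.

If the parameters are also private, within a known compact set, dominance is achievable with loss $O(\sqrt N)$. A worst-case loss of order $\sqrt N/\log^2N$ is then unavoidable for horizon three.
\end{abstract}

\section{Introduction}
Mechanism design asks how a coordinator can reach a good collective decision when the relevant information is held by self-interested agents. A standard example is the Independent System Operator (ISO) of a power system, which must keep generation equal to consumption without seeing the states of the generators and loads. For a one-shot decision, the VCG mechanism \cite{groves} maximizes welfare and makes honesty a dominant strategy. An agent then needs no opinion about how anyone else will bid.

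This guarantee is hard to retain when information arrives over time. Today's allocation reveals something about today's bids, and other agents may react to it tomorrow. An agent can therefore have a reason to lie in order to steer their reaction. For LQG agents, Ma and Kumar \cite{mk18,mk21} proposed a layered VCG mechanism. Their main theorem \cite[Theorem 3]{mk18} states that truthful bidding of states is dominant if the system parameters are known and agents are rational. Rationality is recursive: a bid is evaluated on the premise that everybody plays a dominant strategy at all later times. Reactions of the above kind are thus assumed away. They also remark that eliciting the system parameters does not seem feasible.

In this paper we assume nothing about the behavior of the other agents. We keep the scalar model of \cite{mk18} and fix the horizon $T$. Bids are sealed, allocations are public, payments are settled at the end, and agents maximize expected net utility. Parameters range over a compact set. We prove the following.
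\begin{itemize}
\item With known, nondegenerate parameters and known noise variances, truth-telling can be made the unique dominant strategy of $N-1$ agents, the remaining agent making no bids. The budget balances exactly, and the total welfare loss is $O(1)$ as $N\to\infty$ (Theorem \ref{thm:main}). The welfare gained by coordination is of order $N$.
\item For identical such agents and $T\ge3$, the loss of every dominant-strategy mechanism is bounded below by a positive constant independent of $N\ge 2$ (Theorem \ref{thm:lower}). So the exact efficiency of \cite{mk18} must be given up together with the rationality assumption, and the order of the loss in Theorem \ref{thm:main} is optimal.
\item With private parameters, truthful bidding of both parameters and states can be made dominant at loss $O(\sqrt N)$, for initial states with bounded second moments (Theorem \ref{thm:private}). For $T=3$ this is optimal in the worst case up to a factor $\log^2N$ (Theorem \ref{thm:privlower}).
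\end{itemize}
For an ISO running a real-time market, Theorem \ref{thm:main} means that a participant's best bid is its true state even if its competitors are faulty, retaliate, or act in concert.

Section \ref{sec:related} reviews related works. Section \ref{sec:model} describes the agents and the bidding game. Section \ref{sec:known} treats known parameters, and Section \ref{sec:private} treats private ones. Section \ref{sec:conclusion} contains concluding remarks.

\section{Related Works}\label{sec:related}
The closest works are \cite{mk18} and its journal version \cite{mk21}. The latter adds budget balance and individual rationality under a market power condition, and still assumes known parameters and rational agents. For general dynamics, Bergemann and V\"alim\"aki \cite{bv} and Athey and Segal \cite{as} give efficient mechanisms in which honesty is a best response to honesty. Cs\'oka \cite{csoka} obtains an efficient mechanism that guarantees a truthful agent its expected utility whatever the others do; see \cite{csoka26} for a recent account. Such a guarantee does not say that honesty is a best response to dishonest opponents. Satchidanandan and Dahleh \cite{sd} study repeated two-stage games and obtain dominance against opponents who use non-bankrupting strategies.

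Our construction draws on several known ideas. McSherry and Talwar \cite{mt} use noise to limit the influence of a bid. Nissim, Smorodinsky and Tennenholtz \cite{nst} combine limited influence with strict incentives to obtain exact truthfulness in static problems. Our payments have the envelope form of Myerson \cite{myerson}, in the dynamic version of Pavan, Segal and Toikka \cite{pst}. Babaioff, Kleinberg and Slivkins \cite{bks} show that, by perturbing bids, such payments can be estimated from one run of an unknown allocation rule. We use that principle with the opponents' strategy in the role of the unknown rule. Setting agents aside to receive the budget surplus goes back to Green and Laffont \cite{gl}. The lower bounds start from the classical monotonicity and convexity conditions \cite{myerson,rochet}, and symmetry of cross derivatives was used as an obstruction by Jehiel and Moldovanu \cite{jm}. The mechanism of Theorem \ref{thm:private} is a simple combination of VCG tariffs with set-aside agents.

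We know of no earlier result that gives LQG agents dominance against arbitrary adaptive opponents at bounded total loss, or that bounds the cost of such dominance from below.

\section{The LQG Agents and the Bidding Game}\label{sec:model}
We first consider a single agent and omit its index $i$. Its state obeys
\[
x(t+1)=ax(t)+bu(t)+w(t),
\]
where the $w(t)\sim\mathcal N(0,\sigma)$ are independent of each other and of $x(0)$. Its utility is $\sum_{t=0}^{T-1}[qx^2(t)+ru^2(t)]$, with $q\le0$, $r<0$ and $T\ge2$. Write $x=\xi+Gu$, where
\begin{gather*}
\xi(0)=x(0),\qquad \xi(t+1)=a\xi(t)+w(t),\\
(Gu)(t):=\sum_{\tau<t}a^{t-1-\tau}bu(\tau).
\end{gather*}
We call $\xi$ the \emph{free state}. The utility is the quadratic form
\[
\Phi(\xi,u):=q|\xi+Gu|^2+r|u|^2 .
\]
Starting from $P_T=0$, define for $t=T-1,\dots,0$
\begin{gather*}
H_t:=-r-b^2P_{t+1},\qquad K_t:=abP_{t+1}/H_t,\\
P_t:=q+a^2P_{t+1}+H_tK_t^2,\\
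\gamma_t:=2qb\sum_{k=1}^{T-1-t}a^{2k-1}.
\end{gather*}
Completing the square gives
\begin{multline}\label{eq:square}
qx^2+ru^2+P_{t+1}(ax+bu)^2\\=P_tx^2-H_t(u-K_tx)^2 .
\end{multline}
By induction, $H_t>0$ and $P_t\le q$ for $t\le T-1$. We have $K_{T-1}=\gamma_{T-1}=0$. We call the agent \emph{nondegenerate} if $abq\neq0$. In that case $K_t\ne0$ and $\gamma_t\neq0$ for $t\le T-2$.

A control is \emph{causal} if it is square integrable and adapted to a filtration $(\mathcal F_t)$ such that $\xi(t)$ is $\mathcal F_t$-measurable and $(w(t),w(t+1),\dots)$ is independent of $\mathcal F_t$. Let $u^0$ be the control generated by the feedback $u(t)=K_tx(t)$. It is the agent's optimum when there is no balance constraint.

\begin{lemma}\label{lem:lq}
For every causal $u$, with or without conditioning on $x(0)$,
\begin{equation}\label{eq:linear}
\E\Phi(\xi,u)=\E\Big[\Phi(\xi,0)+\sum_t\gamma_t\xi(t)u(t)+\Phi(0,u)\Big],
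\end{equation}
and
\begin{align}
\E\Phi(\xi,u^0)-\E\Phi(\xi,u)&=\sum_tH_t\E[u(t)-K_tx(t)]^2\notag\\
&=-\E\Phi(0,u-u^0).\label{eq:regret}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:linear}, expand the square and use $\E[\xi(t)u(\tau)]=a^{t-\tau}\E[\xi(\tau)u(\tau)]$ for $t>\tau$. Taking expectations in \eqref{eq:square} and summing over $t$ gives the first equality in \eqref{eq:regret}. For the second, put $d=u-u^0$, so that $u(t)-K_tx(t)=d(t)-K_t(Gd)(t)$. Then sum \eqref{eq:square} along the noise-free trajectory with control $d$ and state $Gd$.
\end{proof}

Now take $N$ agents with independent initial states and noises. Let $SW^*$ be the largest expected total utility that an ISO observing everything can attain, subject to
\begin{equation}\label{eq:balance}
\sum_{i=1}^Nu_i(t)=0\quad\text{for all }t.
\end{equation}

In a \emph{mechanism}, the agents simultaneously submit sealed bids $\hat x_i(t)$ of their states at each time. If parameters are private, they are bid at time $0$ too. The ISO chooses allocations satisfying \eqref{eq:balance} from the bids so far and its private random numbers, and publishes them. After the horizon it collects payments $p_i$. Net utility is utility minus payment. The \emph{loss} of the mechanism is $SW^*$ minus the expected total utility under truthful bidding.

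A strategy of agent $i$ is a measurable rule for bidding from its own parameters and states, the past allocations of all agents, and private random numbers. An \emph{opposing strategy} is any such rule for all the other agents jointly; they may pool their information and randomness. Pooling does not change the notion of dominance below, because once their noises and random numbers are fixed, each of their bids is a function of the public allocations.

So that expectations exist, we consider strategy profiles whose bids are square integrable, and mechanisms that then produce square integrable allocations and integrable payments. The \emph{type} of an agent is its initial state, together with its parameters if those are private.

\begin{defn}\label{def:dom}
Truth-telling is \emph{dominant} if, for every agent, every type and every opposing strategy, no strategy gives the agent a larger expected net utility than always bidding truthfully.
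\end{defn}

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $T$ and on the set of parameters allowed, and never on $N$. We write $\|\cdot\|_p$ for the $L^p$ norm.

\section{The Dithered Layered Mechanism}\label{sec:known}
In this section $x_i(0)\sim\mathcal N(0,\zeta_i)$, and the ISO knows $(a_i,b_i,q_i,r_i,\sigma_i,\zeta_i)$. These vectors may differ between agents. They lie in a compact set $\mathcal P$ on which $ab\neq0$, $q,r<0$ and $\sigma,\zeta>0$. Agents $1,\dots,n$, where $n:=N-1$, are \emph{bidders}. Agent $N$ is the \emph{slack} and does not bid.

If every bidder received its own optimal control, none would want to lie, but an imbalance of order $\sqrt n$ would remain. Dividing it up gives each bidder a share of order $n^{-1/2}$. This costs little, but the opponents control the share. We therefore add a dither of order $n^{-1/2}$ to each bid, so that the opponents cannot react sharply to it.

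This works only if the shares are limited, whereas the imbalance is unbounded. We give each bidder a random \emph{capacity} that limits its share. Unusually large imbalances fall on the few bidders with large capacities, and only these need large dithers. Since a bidder may infer its capacity from past allocations, capacities are reduced randomly at every step, in such a way that the largest possible share is a martingale.

Let $\Lambda_{-1}:=0$, and for $0\le t\le T-2$ let
\begin{gather*}
\mu_t:=\Lambda_{t-1}+1,\qquad\Lambda_t:=2\mu_t+1,\\
f_t(J):=\int_0^Je^{\Lambda_ts}\,ds .
\end{gather*}
Put $\Lambda:=\Lambda_{T-2}$ and $\bar J:=(\log n)/(2\Lambda)$. For bidder $i$, set $J_i(-1):=\bar J$ and
\[
\Gamma_{i,t}:=\sum_{\tau=t}^{T-2}|a_i|^{\tau-t}|\gamma_{i,\tau}|,\qquad
\rho_i:=\max_{t\le T-2}\frac{\Gamma_{i,t}}{H_{i,t}K_{i,t}^2}.
\]
All random draws of the ISO are independent. At each time $t\le T-2$ it does the following.
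\begin{enumerate}
\item It converts each bid into a bid of the free state, $z_i(t):=\hat x_i(t)-(G_iu_i)(t)$.
\item It draws $Z_i(t)$, exponential with rate $\Lambda_t-\Lambda_{t-1}$, and $\nu_i(t)\sim\mathcal N(0,1)$. The capacity, dither size and dithered bid are
\begin{align*}
J_i(t)&:=\min\{J_i(t-1),Z_i(t)\},\\
\eta_i(t)&:=\rho_in^{-1/2}e^{\mu_tJ_i(t)},\\
y_i(t)&:=z_i(t)+\eta_i(t)\nu_i(t).
\end{align*}
\item It computes nominal controls, their normalized imbalance, and the shares:
\begin{align*}
v_i(t)&:=K_{i,t}\big[y_i(t)+(G_iv_i)(t)\big],\\
D(t)&:=-n^{-1/2}\textstyle\sum_{i\le n}v_i(t),\\
\delta_i(t)&:=\frac{\sgn D(t)}{\sqrt n}\,f_t\big(\min\{|D(t)|,J_i(t)\}\big).
\end{align*}
\item It allocates $u_i(t):=v_i(t)+\delta_i(t)$ to bidder $i$, and $u_N(t):=-\sum_{i\le n}u_i(t)$ to the slack.
\end{enumerate}
At time $T-1$ no bid is needed, and $u_i=v_i=\delta_i=0$.

Next we define a bidder's payment, again omitting $i$. It contains one layer $R(t)$ for each $t\le T-2$. The ISO draws a reference bid $z'(0)\sim\mathcal N(0,\zeta)$, or $z'(t)\sim\mathcal N(az(t-1),\sigma)$ if $t\ge1$. It draws $s(t,t)$ uniformly between $z'(t)$ and $z(t)$. From this point it simulates a fictitious free trajectory, with $s(t,k+1)\sim\mathcal N(as(t,k),\sigma)$. Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2)$, and set
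\begin{gather*}
L(t,\tau):=\prod_{k=t}^{\tau}\frac{\varphi_{\eta(k)}(y(k)-s(t,k))}{\varphi_{\eta(k)}(y(k)-z(k))},\\
R(t):=[z(t)-z'(t)]\sum_{\tau=t}^{T-2}a^{\tau-t}\gamma_\tau\delta(\tau)L(t,\tau).
\end{gather*}
The bidder pays
\begin{equation}\label{eq:pay}
p:=\Phi(0,u)-\Phi(0,v)+\sum_{t=0}^{T-2}\big[\gamma_tz(t)\delta(t)-R(t)\big].
\end{equation}
The slack receives the sum of these payments. Thus \eqref{eq:balance} and $\sum_ip_i=0$ hold on every sample path, whatever is bid.

Before proving dominance, we record what is needed about the capacities.

\begin{lemma}\label{lem:cap}
For $0\le t\le T-2$ and $0\le s<\bar J$, we have $\Prob(J(t)>s)=e^{-\Lambda_ts}$. Moreover,
\begin{gather}
\E[f_t(J(t))\mid J(t-1)]=f_{t-1}(J(t-1)),\quad t\ge1,\label{eq:mart}\\
\E[f_t(J(t))e^{-\mu_tJ(t)}\mid J(t-1)]\le1,\label{eq:ratio}\\
\eta(t)\le\rho,\qquad\E\eta^2(t)\le\rho^2\Lambda_t/n.\label{eq:dither}
\end{gather}
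\end{lemma}
\begin{proof}
The capacity $J(t)$ is the minimum of $\bar J$ and an exponential variable of rate $\Lambda_t$. This gives the first claim, and also $\E e^{2\mu_tJ(t)}\le\Lambda_t/(\Lambda_t-2\mu_t)=\Lambda_t$. Together with $e^{\mu_t\bar J}\le\sqrt n$, this proves \eqref{eq:dither}. Next,
\[
\E\big[e^{\Lambda_ts}\ind_{\{J(t)>s\}}\mid J(t-1)\big]=e^{\Lambda_{t-1}s}\ind_{\{J(t-1)>s\}}.
\]
Integrating over $s$ gives \eqref{eq:mart}. Since $f_t(J)e^{-\mu_tJ}\le\int_0^Je^{(\Lambda_t-\mu_t)s}ds$, the same identity bounds the left side of \eqref{eq:ratio} by $\int_0^\infty e^{(\Lambda_{t-1}-\mu_t)s}ds=1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge2$, and let the parameters be known and lie in $\mathcal P$. The mechanism above has the following properties.
\begin{enumerate}
\item[(i)] For every bidder $i$, initial state and opposing strategy, the expected net utility of any strategy of $i$ falls short of that of truth-telling by at least
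\[
\frac12\sum_{t=0}^{T-2}H_{i,t}K_{i,t}^2\,\E[\hat x_i(t)-x_i(t)]^2 .
\]
Hence truth-telling is each bidder's unique dominant strategy, up to events of probability zero.
\item[(ii)] Averaged over its initial state, the expected net utility of a truthful bidder does not depend on the opposing strategy, and is at least $\E\Phi_i(\xi_i,u_i^0)-C/N$.
\item[(iii)] The loss is at most $C$.
\end{enumerate}
Here $C$ depends only on $T$ and $\mathcal P$.
\end{theorem}

\begin{proof}
Fix a bidder, its initial state, its strategy and an opposing strategy. Omit the bidder's index, and let
\[
e(t):=\hat x(t)-x(t)=z(t)-\xi(t).
\]

\emph{Step 1: reduction to one agent.} In Steps 1--4 we condition on the initial states, noises and random numbers of all other agents, and on the ISO's draws for them. Let $o(t):=(J(t),y(t))$. The bidder affects the allocations only through these signals. By induction on $t$, the others' bids at time $t$ are functions of $o_{<t}:=(o(0),\dots,o(t-1))$, and all allocations at time $t$ are functions of $o_{\le t}$. In particular,
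\begin{equation}\label{eq:delta}
\delta(t)=\delta_t(o_{\le t}),\qquad|\delta_t|\le n^{-1/2}f_t(J(t)),
\end{equation}
for measurable functions $\delta_t$ that do not depend on the bidder's strategy or initial state. We use nothing else about the opponents.

Apply \eqref{eq:linear} to $u$ and to $v$. By \eqref{eq:pay}, the expected net utility is
\begin{equation}\label{eq:net}
\E\Phi(\xi,v)+\sum_{t=0}^{T-2}\E\big[R(t)-\gamma_te(t)\delta(t)\big].
\end{equation}
Integrability of $R(t)$ is checked in Step 3. We have $v(t)-K_t[\xi(t)+(Gv)(t)]=K_t[e(t)+\eta(t)\nu(t)]$, and $\nu(t)$ is independent of $(e(t),\eta(t))$. So \eqref{eq:regret} gives
\begin{multline}\label{eq:nominal}
\E\Phi(\xi,v)=\E\Phi(\xi,u^0)\\-\sum_{t=0}^{T-2}H_tK_t^2\big[\E e^2(t)+\E\eta^2(t)\big].
\end{multline}

\emph{Step 2: the marginal value of the shares.} Put $g_{T-1}:=0$, and for $t=T-2,\dots,0$ define
\begin{align*}
m_t(s;o_{\le t})&:=\gamma_t\delta_t(o_{\le t})\\
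&\qquad+a\,\E_w\,g_{t+1}(as+w,as+w;o_{\le t}),\\
g_t(s,z;o_{<t})&:=\E_{J,\nu}\,m_t\big(s;o_{<t},(J,z+\eta\nu)\big).
\end{align*}
Here $w\sim\mathcal N(0,\sigma)$, $\nu\sim\mathcal N(0,1)$, $J$ has the law of $J(t)$ given $J(t-1)$, and $\eta=\rho n^{-1/2}e^{\mu_tJ}$. We suppress the signal arguments from now on. Unrolling the recursion shows that $g_t(s,s)$ is the expectation of $\sum_{\tau=t}^{T-2}a^{\tau-t}\gamma_\tau\delta_\tau$, given $o_{<t}$, when the bids $z(t),z(t+1),\dots$ follow an independent free trajectory started at $s$.

Backward induction using \eqref{eq:delta} and \eqref{eq:mart} gives
\[
|m_t|\le\Gamma_tn^{-1/2}f_t(J(t)).
\]
The $L^1$ distance between $\varphi_\eta(\cdot-z)$ and $\varphi_\eta(\cdot-s)$ is at most $|z-s|/\eta$. Therefore \eqref{eq:ratio} and the choice of $\rho$ give
\begin{align}
|g_t(s,z)-g_t(s,s)|&\le\frac{\Gamma_t}{\rho}\,\E_J\big[f_t(J)e^{-\mu_tJ}\big]\,|z-s|\notag\\
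&\le H_tK_t^2|z-s|.\label{eq:lip}
\end{align}
Define $W_t(z):=\int_0^zg_t(s,s)\,ds$. This function depends on $o_{<t}$. It is Lipschitz uniformly in the conditioning, since $J(t)\le\bar J$, and $W_{T-1}=0$.

\emph{Step 3: the mean of a layer.} We claim that, for every strategy of the bidder,
\begin{equation}\label{eq:layer}
\E R(t)=\E\big[W_t(z(t))-W_t(z'(t))\big].
\end{equation}
Condition on the history up to and including the bid $z(t)$, on $z'(t)$, and on the trajectory $s(t,\cdot)$. Consider the expectation of $\delta_\tau(o_{\le\tau})L(t,\tau)$.

Given also $J(\tau)$ and everything up to the bid $z(\tau)$, the variable $y(\tau)$ has density $\varphi_{\eta(\tau)}(\cdot-z(\tau))$. The last factor of $L(t,\tau)$ replaces this density by $\varphi_{\eta(\tau)}(\cdot-s(t,\tau))$, so $z(\tau)$ drops out. Integrating over $y(\tau)$ and $J(\tau)$ leaves $L(t,\tau-1)$ times a bounded function of $o_{<\tau}$ and $s(t,\cdot)$.

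Repeating this down to time $t$ yields the expectation of $\delta_\tau$ under the bids $s(t,t),\dots,s(t,\tau)$. The same computation shows that $L(t,\tau)$ has conditional mean one, so $R(t)$ is integrable. Summing over $\tau$ and averaging over $s(t,k)$ for $k>t$, we get
\[
\E R(t)=\E\big[(z(t)-z'(t))\,g_t(s(t,t),s(t,t))\big].
\]
Averaging over the uniform point $s(t,t)$ gives \eqref{eq:layer}.

\emph{Step 4: summing the layers.} Let
\[
\Delta_t:=\int_{z(t)}^{\xi(t)}\big[g_t(s,z(t))-g_t(s,s)\big]ds .
\]
By \eqref{eq:lip}, $|\Delta_t|\le\frac12H_tK_t^2e^2(t)$. By the definition of $m_t$,
\begin{multline*}
\int_{z(t)}^{\xi(t)}m_t(s)\,ds=-\gamma_te(t)\delta(t)\\
+\E_w\big[W_{t+1}(a\xi(t)+w)-W_{t+1}(az(t)+w)\big].
\end{multline*}
Given the history up to the bid $z(t)$, the conditional mean of $m_t(s)$ is $g_t(s,z(t))$. Given also $o(t)$, the variables $\xi(t+1)$ and $z'(t+1)$ have the laws of $a\xi(t)+w$ and $az(t)+w$. Hence
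\begin{align*}
\E\Delta_t=\E\big[&-\gamma_te(t)\delta(t)+W_t(z(t))-W_t(\xi(t))\\
&+W_{t+1}(\xi(t+1))-W_{t+1}(z'(t+1))\big],
\end{align*}
where the last two terms are absent for $t=T-2$. Sum over $t$, and use \eqref{eq:net}, \eqref{eq:nominal} and \eqref{eq:layer}. The expected net utility equals
\begin{align}
&\E\Phi(\xi,u^0)-\sum_{t=0}^{T-2}H_tK_t^2\,\E\eta^2(t)\notag\\
&\quad+W_0(x(0))-\E W_0(z'(0))\notag\\
&\quad+\sum_{t=0}^{T-2}\E\big[\Delta_t-H_tK_t^2e^2(t)\big].\label{eq:final}
\end{align}
The first two lines do not depend on the bidder's strategy. The third is zero under truth-telling, and is always at most $-\frac12\sum_tH_tK_t^2\E e^2(t)$. Removing the conditioning proves (i). The second line has mean zero when $x(0)\sim\mathcal N(0,\zeta)$, so (ii) follows from \eqref{eq:dither}.

\emph{Step 5: the loss.} Suppose all bidders are truthful. Given all the capacities, the $v_i(t)$ are independent over $i$ and centered Gaussian. Their variances are at most $C$, because $\eta_i\le\rho_i\le C$. Thus
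\[
\Prob(|D(t)|>s)\le2e^{-cs^2}.
\]
By Minkowski's inequality,
\[
\|\delta_i(t)\|_2\le\frac1{\sqrt n}\int_0^\infty e^{\Lambda s}\,\Prob(|D(t)|>s)^{1/2}ds\le\frac C{\sqrt n}.
\]
For a bidder,
\[
u(t)-K_tx(t)=K_t\eta(t)\nu(t)+\delta(t)-K_t(G\delta)(t).
\]
By \eqref{eq:regret} and \eqref{eq:dither}, its expected utility is within $C/n$ of $\E\Phi(\xi,u^0)$.

The slack receives $u_N(t)=\sgn D(t)\int_0^{|D(t)|}B(s)\,ds$, where
\[
B(s):=n^{-1/2}\sum_{i\le n}\big(1-e^{\Lambda_ts}\ind_{\{J_i(t)>s\}}\big).
\]
For $s<\bar J$ the summands are independent, centered, and bounded by $e^{\Lambda s}$, so $\E B^4(s)\le3e^{4\Lambda s}$. For $s\ge\bar J$ we have $B(s)=\sqrt n\le e^{\Lambda s}$. The inequalities of Minkowski and H\"older give
\[
\|u_N(t)\|_2\le\int_0^\infty2e^{\Lambda s}\,\Prob(|D(t)|>s)^{1/4}ds\le C.
\]
So the slack's expected utility is within $C$ of its unconstrained optimum. Since $SW^*\le\sum_i\E\Phi_i(\xi_i,u_i^0)$, adding over the agents proves (iii).
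\end{proof}

By \eqref{eq:regret}, the control $u^0$ improves on $u\equiv0$ by at least $H_0K_0^2\zeta\ge c$ per agent. The mechanism therefore captures a fraction $1-O(1/N)$ of the gains from coordination. For large $N$, part (ii) also shows that each bidder prefers, ex ante, participating to receiving no energy and paying nothing.

We now show that the loss cannot be made to tend to zero, by this or any other mechanism.

\begin{theorem}\label{thm:lower}
Let $T\ge3$, and let all agents have the same known parameters in $\mathcal P$. There is $c>0$ such that, for every $N\ge2$, every mechanism in which truth-telling is dominant has loss at least $c$.
\end{theorem}

\begin{proof}
Let $\bar u^0:=N^{-1}\sum_ju_j^0$ and $u_j^*:=u_j^0-\bar u^0$. For allocations satisfying \eqref{eq:balance},
\[
\sum_j\Phi(0,u_j-u_j^0)=N\Phi(0,\bar u^0)+\sum_j\Phi(0,u_j-u_j^*).
\]
By \eqref{eq:regret}, $u^*$ is optimal, and the loss $\mathcal L$ is at least $|r|\sum_j\E|u_j-u_j^*|^2$. Fix an agent $i$ with
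\[
\E|u_i-u_i^*|^2\le\varepsilon^2:=\mathcal L/(|r|N),
\]
and write $\omega:=x_i(0)$.

Let $Y:=\sum_ta^t\gamma_tu_i(t)$, and define $Y^*$ and $Y_j^0$ in the same way from $u_i^*$ and $u_j^0$. Then $\|Y-Y^*\|_2\le C\varepsilon$. By linearity,
\[
Y_j^0=\kappa_0x_j(0)+\sum_{t\ge1}\kappa_tw_j(t-1)
\]
for some constants $\kappa_t$.

We need $\kappa_1\ne0$. Let $k\in\mathbb R^T$ be the coefficient of $w(0)$ in $u^0$. Replacing $k$ by $\lambda k$ gives a causal control. By \eqref{eq:linear}, its expected utility is a constant plus $\sigma[\lambda\kappa_1/a+\lambda^2\Phi(0,k)]$. This is maximal at $\lambda=1$, so $\kappa_1=-2a\Phi(0,k)$. Since $T\ge3$, we have $k(1)=K_1\neq0$, and hence $\kappa_1\ne0$.

\emph{Step 1: an opposing strategy.} The others bid truthfully at time $0$. From $u_i(0)$ they estimate $\omega$ by
\[
\tilde\omega:=\frac1{N-1}\Big[\frac{Nu_i(0)}{K_0}+\sum_{j\ne i}x_j(0)\Big].
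\]
This equals $\omega$ if $u_i(0)=u_i^*(0)$, so $\|\tilde\omega-\omega\|_2\le C\varepsilon$. Fix $h\in(0,1]$, and let $\theta:=-\sgn(\kappa_1)\cos(\tilde\omega/h)$. From time $1$ on, each $j\neq i$ bids as it would truthfully if $w_j(0)$ had been larger by $\theta\sqrt{\sigma/(N-1)}$.

Suppose $i$ is truthful. The law of the noises implied by the bids then has density $L=\exp(\theta S-\theta^2/2)$ with respect to the law under truthful play, where
\[
S:=\frac{\sum_{j\ne i}w_j(0)}{\sqrt{\sigma(N-1)}}.
\]
All expectations below refer to truthful play. Since $S$ is standard normal and independent of $(\omega,\theta)$, we have $\E[L^2\mid\omega]\le\exp(1)$. Also
\begin{equation}\label{eq:shift}
\E[LY^*\mid\omega]=\kappa_0\big(1-\tfrac1N\big)\omega+\beta\,\E[\cos(\tilde\omega/h)\mid\omega],
\end{equation}
where $\beta:=|\kappa_1|\sqrt{\sigma(N-1)}/N$.

\emph{Step 2: monotonicity.} Let $M(s):=\E[LY\mid\omega=s]$. Let $\Psi(s)$ be the expected net utility of a truthful agent $i$ with initial state $s$ against this strategy, minus $\E[\Phi(\xi,0)\mid\omega=s]$. An agent with initial state $s$ can bid exactly as one with initial state $s'$ and the same noises would. By \eqref{eq:linear}, dominance then requires
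\[
\Psi(s)\ge\Psi(s')+(s-s')M(s').
\]
Exchanging $s$ and $s'$ shows that $M$ is nondecreasing.

Let $\phi$ be the density of $\omega$, and let
\[
\psi(s):=h\,\phi(s)\,[1+\sin(s/h)]\ge0 .
\]
Then $\psi'=\phi\chi$, where
\[
\chi(s)=\cos(s/h)-(hs/\zeta)[1+\sin(s/h)].
\]
By \eqref{eq:shift} and the bound on $Y-Y^*$, the variable $M(\omega)$ is square integrable. Integration by parts gives
\[
\E[LY\chi(\omega)]=\int M\psi'\,ds=-\int\psi\,dM\le0 .
\]

\emph{Step 3: comparison.} We have $\E[\omega\chi(\omega)]=-\int\psi\,ds=-h$. Since $\E\cos^2(\omega/h)=\frac12(1+e^{-2\zeta/h^2})\ge\frac12$,
\[
\E[\cos(\tilde\omega/h)\chi(\omega)]\ge\tfrac12-C\varepsilon/h-Ch.
\]
By Cauchy--Schwarz, $|\E[L(Y-Y^*)\chi(\omega)]|\le C\varepsilon$. Combining these facts with \eqref{eq:shift}, Step 2 and $\beta\le C$, we obtain
\[
\beta/2\le C_1(h+\beta\varepsilon/h+\varepsilon).
\]
Here $C_1$ is independent of $N$ and $h$, and we may take it larger than $\beta$. Choosing $h=\beta/(4C_1)$ gives $\varepsilon\ge c\beta$. Hence $\mathcal L=|r|N\varepsilon^2\ge cN\beta^2$, and $N\beta^2\ge\kappa_1^2\sigma/2$.
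\end{proof}

The only allocation to which the opponents react in this proof is $u_i(0)$. By \eqref{eq:balance} they can compute it jointly from their own allocations, even if the ISO publishes nothing.

\section{Private System Parameters}\label{sec:private}
We now drop the other assumption of \cite{mk18} as well. The ISO knows only that each $(a_i,b_i,q_i,r_i,\sigma_i)$ lies in a compact set $\mathcal P'$ on which $q\le0$, $r<0$ and $\sigma\ge0$. It knows nothing about the initial states, which may be random or deterministic. At time $0$ each agent bids its initial state and a parameter vector in $\mathcal P'$.

Let $N\ge4$. The ISO sets aside $m:=\lfloor\sqrt N\rfloor$ \emph{reserve} agents, whose bids it ignores. Let $A$ be the set of remaining agents. For $j\in A$, let $\hat F_j(v)$ be the utility of the control sequence $v\in\mathbb R^T$ in the noise-free system that $j$ has bid. Each $i\in A$ faces the VCG tariff
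\begin{gather*}
p_i(u):=V_i(0)-V_i(u),\\
V_i(u):=\max\Big\{\sum_{j\in A\setminus\{i\}}\hat F_j(v_j):\sum_{j\in A\setminus\{i\}}v_j=-u\Big\}.
\end{gather*}
This tariff is a convex quadratic function of $u$. Maximizing $\E[\Phi_i(\xi_i,u_i)-p_i(u_i)]$ over causal controls is therefore a standard LQ problem, once past controls are included in the state.

The ISO computes the optimal affine feedback law of this problem for the bid parameters of $i$, and applies it to the bid states of $i$. It charges $p_i(u_i)$ on the realized allocation. The reserve agents share equally both the imbalance $-\sum_{i\in A}u_i(t)$ and the revenue.

\begin{theorem}\label{thm:private}
For $N\ge4$ and private parameters in $\mathcal P'$, truthful bidding of parameters and states is dominant in this mechanism. Energy and budget balance on every sample path, and the loss is at most $C\sqrt N\,(1+\max_i\E x_i^2(0))$.
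\end{theorem}

\begin{proof}
Both balances hold by construction, and the bids of a reserve agent have no effect. For $i\in A$, the tariff depends only on the others' bids at time $0$, which $i$ cannot influence. Given those bids, every strategy of $i$ produces some causal control, and truth-telling produces the best one. This proves dominance.

For the loss, condition on the initial states. Denote means by bars, and deviations from means by tildes. Then
\[
\E\Phi_j(\xi_j,u_j)=F_j(\bar u_j)+\E\Phi_j(\tilde\xi_j,\tilde u_j),
\]
where
\[
F_j(v):=\Phi_j(\bar\xi_j,v)=F_j(0)+\ell_j^\top v-v^\top M_jv,
\]
with $cI\le M_j\le CI$ and $|\ell_j|\le C|x_j(0)|$. Under truthful bids, the quadratic part of $p_i$ has the matrix
\[
E_i=\Big(\sum_{j\in A\setminus\{i\}}M_j^{-1}\Big)^{-1}\le\frac CN\,I .
\]
The problem of agent $i$ splits into two parts.

The mean $\bar u_i$ maximizes $F_i+V_i$. It is therefore the $i$-th component of the unique maximizer of $\sum_{j\in A}F_j(v_j)$ subject to $\sum_{j\in A}v_j=0$. In particular $\sum_{i\in A}\bar u_i=0$. The multiplier $\lambda$ of this problem satisfies $\sum_{j\in A}M_j^{-1}(\ell_j-\lambda)=0$, so $|\lambda|^2\le CN^{-1}\sum_jx_j^2(0)$.

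For $i\in A$, the mean $\bar u_i$ maximizes $F_i(v)-\lambda^\top v$. For a reserve agent, $F_j(v)-\lambda^\top v\le r_j|v|^2-\lambda^\top v\le C|\lambda|^2$. So all balanced means $(v_j)$ of the $N$ agents satisfy
\[
\sum_{j=1}^NF_j(v_j)\le\sum_{i\in A}F_i(\bar u_i)+Cm|\lambda|^2 .
\]

The fluctuation $\tilde u_i$ maximizes $\E[\Phi_i(\tilde\xi_i,\tilde u_i)-\tilde u_i^\top E_i\tilde u_i]$ and depends only on $w_i$. Comparison with $\tilde u_i^0$ shows that $\E\Phi_i(\tilde\xi_i,\tilde u_i)$ is within $C/N$ of its unconstrained maximum. It follows that $\E|\tilde u_i|^2\le C$.

By independence, each reserve agent has $\E|u_j|^2\le CN/m^2\le C$. Its expected utility is thus at least $-C(1+x_j^2(0))$. Under any policy, the fluctuation part of its utility is nonpositive. Adding up, the loss is at most
\[
Cm|\lambda|^2+C+C\sum_{j\notin A}\big(1+x_j^2(0)\big).
\]
Taking expectations over the initial states completes the proof.
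\end{proof}

The larger loss is caused by the privacy of the parameters, and not by the simplicity of this mechanism. To show this, let $\mathcal T$ be the family of types
\begin{gather*}
a=\sigma=1,\quad q=-1/b,\quad r=b-1,\quad x(0)=s,\\
1\le|s|\le2,\qquad \tfrac14\le b\le\tfrac34 .
\end{gather*}
We identify $\mathcal T$ with two rectangles in the $(s,b)$ plane.

\begin{theorem}\label{thm:privlower}
Let $T=3$. There is $c>0$ such that the following holds for all sufficiently large $N$. Every mechanism in which truth-telling is dominant for private types in $\mathcal T$ has loss at least $c\sqrt N/\log^2N$ at some profile in $\mathcal T^N$.
\end{theorem}

\begin{proof}
For type $(s,b)$ and a causal control, direct expansion shows that $\E[\Phi(\xi,u)-\Phi(\xi,0)]$ equals
\begin{multline}\label{eq:affine}
\E\Big[-2s\big(2u(0)+u(1)\big)-2w(0)u(1)-|u|^2\\
-b\big(u^2(0)+2u(0)u(1)-u^2(2)\big)\Big].
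\end{multline}
This is affine in $(s,b)$. Its maximizer is
\begin{gather*}
u^0(0)=v(s,b):=-\frac{(2-b)s}{1+b-b^2},\\
u^0(1)=-(s+bv+w(0)),\qquad u^0(2)=0.
\end{gather*}
On $\mathcal T$ we have $|v|\le4$. The operator $X:=\partial_b-v\,\partial_s$ satisfies
\begin{equation}\label{eq:Xv}
Xv=-\frac{s}{(1+b-b^2)^2},
\end{equation}
which is bounded away from zero on $\mathcal T$.

Let $\pi$ be the probability density on $\mathcal T$ proportional to $e^{-h}$, where
\[
h:=\frac1{|s|-1}+\frac1{2-|s|}+\frac1{b-1/4}+\frac1{3/4-b}.
\]
It vanishes with all its derivatives on the boundary, and $|\nabla\pi|\le Ch^2\pi$. Treating $h\le\log N$ and $h>\log N$ separately gives, for $N\ge8$,
\begin{equation}\label{eq:prior}
\pi+|\nabla\pi|\le C(\pi+1/N)\log^2N .
\end{equation}

Let $\mathcal L$ be the supremum of the loss over $\mathcal T^N$, which we may assume finite. Draw the types independently from $\pi$, let everybody be truthful, and put $d_j:=u_j-u_j^0$. Write $\E_{s,b}$ for the expectation when the type of agent $i$ is fixed at $(s,b)$, and define
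\begin{gather*}
S_i:=\sin\Big(N^{-1/2}\sum_{j\ne i}w_j(0)\Big),\\
\alpha_i(s,b):=\E_{s,b}[S_id_i(1)],\qquad\varepsilon_i^2(s,b):=\E_{s,b}|d_i|^2 .
\end{gather*}
All integrals below are over $\mathcal T$, with respect to $ds\,db$.

\emph{Step 1: a small loss forces small deviations.} The controls $u_j^0-\bar u^0$, with $\bar u^0:=N^{-1}\sum_ju_j^0$, are balanced. The $u_j^0$ are independent and have mean zero, since $\pi$ is even in $s$. So $N\E|\bar u^0|^2\le C$, and this remains true if one type is fixed. By \eqref{eq:regret}, in either case $SW^*$ is on average within $C$ of the sum of the unconstrained optima. Using \eqref{eq:regret} again, with $r\le-1/4$, we get
\begin{equation}\label{eq:eps}
\sum_i\int\varepsilon_i^2\pi\le C(\mathcal L+1),\qquad\sup_{\mathcal T}\varepsilon_i^2\le C(\mathcal L+1).
\end{equation}

\emph{Step 2: balance forces a response to the others.} Let $Z:=N^{-1/2}\sum_jw_j(0)$. By \eqref{eq:balance}, $\sum_id_i(1)$ equals $\sqrt NZ$ plus a function of the types. Hence
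\[
\sum_i\E[d_i(1)\sin Z]=\sqrt N\,\E[Z\sin Z]=e^{-1/2}\sqrt N.
\]
Since $|S_i-\sin Z|\le|w_i(0)|/\sqrt N$, Cauchy--Schwarz and \eqref{eq:eps} give
\begin{equation}\label{eq:need}
\sum_i\int\alpha_i\pi\ge e^{-1/2}\sqrt N-C\sqrt{\mathcal L+1}.
\end{equation}

\emph{Step 3: dominance limits this response.} Fix $i$. Let $g:\mathbb R\to[-1,1]$ be such that $g(y)$ and $yg(y)$ are Lipschitz. Consider the following opposing strategy. The others draw fictitious types from $\pi$ and bid them. After seeing $u_i(0)$, they draw fictitious noises $(w_j(0))_{j\ne i}$ with density $1+g(u_i(0))S_i$ relative to the standard Gaussian law. This is a probability density, because $|S_i|\le1$ and $\E S_i=0$. They draw the remaining noises from the usual law, and bid the resulting fictitious states.

Let $\Psi_g(s,b)$ be the expected net utility of a truthful agent $i$ against this strategy, minus $\E_{s,b}\Phi(\xi,0)$. An agent can recover its noises from its states, so it can imitate any other type. By dominance, $\Psi_g$ is therefore the maximum of the affine functions obtained from \eqref{eq:affine} by subtracting the expected payment of the imitated type. Thus $\Psi_g$ is convex on each rectangle, and the coefficients of $s$ and $b$ in \eqref{eq:affine} form a subgradient. These coefficients are bounded by \eqref{eq:eps}, so $\Psi_g$ is Lipschitz.

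Put $\Psi:=\Psi_g-\Psi_0$. Under truthful play, $S_i$ has mean zero and is independent of $(u_i(0),u_i^0(1))$. Hence, almost everywhere,
\begin{align*}
\partial_s\Psi&=-2\,\E_{s,b}\big[g(u_i(0))S_id_i(1)\big],\\
\partial_b\Psi&=-\E_{s,b}\big[g(u_i(0))S_i\big(2u_i(0)d_i(1)-d_i^2(2)\big)\big].
\end{align*}
Since $u_i(0)=v+d_i(0)$, the two Lipschitz conditions give
\[
\big|\nabla\Psi+2g(v)\alpha_i\cdot(1,v)\big|\le C_g\,\varepsilon_i^2,
\]
where $C_g$ depends only on $g$.

Let $\psi$ be smooth and vanish with all its derivatives on the boundary of $\mathcal T$. Integration by parts gives $\int(\partial_s\Psi\,\partial_b\psi-\partial_b\Psi\,\partial_s\psi)=0$. Consequently
\begin{equation}\label{eq:curl}
\Big|\int g(v)\,\alpha_i\,X\psi\Big|\le C_g\int\varepsilon_i^2|\nabla\psi| .
\end{equation}
Let $\phi:=\pi/(Xv)$, which is such a function by \eqref{eq:Xv}. First apply \eqref{eq:curl} with $g\equiv1$ and $\psi=v\phi$. Then apply it with $\psi=\phi$, taking $g(y)=y/4$ for $|y|\le4$ and $g(y)=4/y$ otherwise. Since $X(v\phi)-vX\phi=\pi$, the two bounds together give
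\[
\Big|\int\alpha_i\pi\Big|\le C\int\varepsilon_i^2(\pi+|\nabla\pi|).
\]

Summing over $i$ and using \eqref{eq:prior} and \eqref{eq:eps}, we obtain $\sum_i\int\alpha_i\pi\le C(\mathcal L+1)\log^2N$. Comparison with \eqref{eq:need} gives $\mathcal L+1\ge c\sqrt N/\log^2N$. The theorem follows for large $N$, after reducing $c$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
For scalar LQG agents over a fixed horizon, truth-telling can be made dominant with no assumption on how the other agents behave. With known nondegenerate models and $T\ge3$, the worst-case welfare cost of doing so is $\Theta(1)$ in total. With private models it is $O(\sqrt N)$, and the exponent $1/2$ cannot be improved for $T=3$.

Several questions remain. The mechanism of Theorem \ref{thm:main} uses the noise variances, which the layered VCG payments of \cite{mk18} do not need. It relies on risk neutrality, since the likelihood ratios in the payments are integrable but may be very large. Our constant grows very rapidly with $T$, and we have not determined the best dependence on the horizon. We also leave open the case of vector states, the logarithmic gap between Theorems \ref{thm:private} and \ref{thm:privlower}, and the extension of Theorem \ref{thm:privlower} to longer horizons.

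\end{document}
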